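# No-Regret Learning of Optimal Auctions Without Observing the Winners' Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ascending auction stops before the winner has disclosed what she would have paid. A seller who runs such auctions repeatedly sees the values of those who do not buy, and only lower bounds on the values of those who do. We determine, up to logarithmic factors, what this censoring costs when the goal is to learn Myerson's optimal auction.

We consider $T$ rounds, $n$ agents with independent values drawn from arbitrary unknown distributions on $[0,1]$, and at most $k$ winners per round. Our algorithm has regret $\widetilde O(\sqrt{nkT})$ under every downward-closed constraint and in double auctions. For a single item, it runs an ascending auction in every round and attains $\widetilde O(\sqrt{nT})$, whereas earlier methods give $\widetilde O(n^{1/3}T^{2/3})$. In a general single-parameter environment with complementarity $\gamma\le k$, its regret is $\widetilde O(\sqrt{k(n+\gamma k)T}+\gamma n)$. We then prove a lower bound of $\Omega(\sqrt{k(n+\gamma k)T})$ that holds even if all values are revealed.

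## 1 Introduction

Myerson's auction [Mye81] maximizes revenue when the value distributions are known. When they are not, it has to be learned from past sales. The sample complexity of this task is well understood if every sample contains the value of every bidder [GHZ19, CHMY23].

Many markets never produce such samples. In an ascending auction, each loser reveals her value by dropping out, while the winner only reveals that she accepts the final price. This *winner privacy* is one of the reasons for using the format [MS20]. For a learner it is an obstacle, because the hidden values belong to the agents who generate the revenue. The learner can uncover them by raising prices until everybody leaves, but then it sells nothing.

### 1.1 The Model

In each round, $n$ agents arrive with fresh independent values, and the learner runs a truthful mechanism. It then receives *loser feedback*: the values of the losers, and the identities and payments of the winners. Its regret is measured against the optimal mechanism for the true distributions. These need not be identical, regular or finitely supported.

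> **Research Question:** Can the optimal auction be learned from loser feedback as fast as from complete value profiles?

We show that it can, up to logarithmic factors. To our knowledge, no $o(T^{2/3})$ bound was known, even for one item and two non-identical bidders.

### 1.2 Related Work

**Learning auctions from complete samples.** Following [CR14, DHP16], Guo, Huang and Zhang [GHZ19] showed that $\widetilde\Theta(n/\varepsilon^2)$ samples are needed for additive error $\varepsilon$ with one item. Chen, Huang, Majdi and Yan [CHMY23] obtained $\widetilde O(nk/\varepsilon^2)$ for downward-closed constraints and $\widetilde O(nk^2/\varepsilon^2)$ for general ones. Both papers run Myerson's auction on a pessimistically shifted empirical distribution, with variance-sensitive confidence bounds. We shift in the opposite direction. Under loser feedback, their methods apply after a phase in which nothing is sold, which gives regret $\widetilde O(n^{1/3}T^{2/3})$ for one item.

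**Markets with censored observations.** The closest work is by Cesa-Bianchi, Gentile and Mansour [CGM15]. They learn the reserve price of a second-price auction with $\widetilde O(\sqrt T)$ regret while observing only the revenue. Their feedback is weaker than ours, but their bidders are identically distributed and their benchmark has one parameter. Offline problems with censored bids are studied in [CDIZ22, MXZ26]. Feedback that reveals a value exactly when no trade occurs was introduced for market making in [M+26].

**Online learning under censoring.** Our estimator is a blockwise variant of the product-limit estimator [KM58]. An optimistic version of that estimator appears in [GKNV09]. Splitting a distribution into intervals with different sample sizes is used in [HZW20]. The framework of [AGNZ24] applies optimism to monotone stochastic problems under censoring, with bounds that grow with the support size. Support-free $\widetilde O(\sqrt{nT})$ bounds are known for strongly monotone problems when the probed variables are observed exactly [ZN26]; see also [HG26].

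### 1.3 Technical Challenges

**On the benchmark.** An optimal auction is described by $n$ monotone functions. A bound of order $\sqrt{NT}$ for a grid of $N$ values only yields $T^{2/3}$ once the rounding loss is added. Our bounds must therefore depend logarithmically on the grid size.

**On the feedback.** The level at which an agent is censored is determined by her competitors. It can move up or down over time, and the learner need not observe it when she loses.

**On the interaction between agents.** Overestimating one agent changes the prices offered to all the others. An error in a part of her distribution that is never observed could thus cause a permanent loss.

### 1.4 Overview of the Results

**Main result of Section 4.** The auction designed for an overestimate of the distributions loses revenue only through errors *at or below the realized critical prices* (Theorem 4.5). This is the region that loser feedback reveals.

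**Main results of Section 5.** The complementarity $\gamma\in[1,k]$ is defined in Section 3. It equals $1$ for downward-closed constraints and for double auctions.

**Theorem (informal version of Theorem 5.6).** *Under loser feedback, there is an algorithm with regret $\widetilde O(\sqrt{k(n+\gamma k)T}+\gamma n)$. In downward-closed environments, its regret is also $\widetilde O(\sqrt{nT\cdot\mathrm{OPT}}+n)$.*

**Theorem (informal version of Theorem 5.7).** *Every algorithm has worst-case regret $\Omega(\sqrt{k(n+\gamma k)T})$, even under full feedback.*

The bounds match up to logarithms once $T\ge\max\{n,\gamma^2n/k\}$.

They also have a consequence for complete samples. Returning the mechanism of a random round gives expected error $\varepsilon\le1$ after $\widetilde O(k(n+\gamma k)/\varepsilon^2)$ rounds. This is at most $\widetilde O((nk+k^3)/\varepsilon^2)$. In our environments, where service is indivisible and serving nobody is allowed, it improves the general bound of [CHMY23] when $1\ll k\ll n$.

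## 2 Techniques and Proofs at a Glance

In every round, we run Myerson's auction for distributions that dominate the true ones. Its virtual surplus under these distributions bounds the optimum from above. We compare it with the actual revenue by interpolating between the two product distributions.

The error in an agent's upper tail enters this comparison twice, with opposite signs. Everything above her actual critical price cancels (Proposition 4.4).

It remains to show that errors below the critical price cannot persist. We group the price levels into logarithmically many blocks, according to how often they have been observed. We then multiply upper confidence bounds on the probabilities of passing each block. A level observed $N$ times contributes to the squared error in proportion to its probability mass divided by $N+1$. The squared errors therefore have a polylogarithmic sum over time, whatever the order of the critical prices (Lemma 5.3).

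Complementarities amplify the errors at low values, but only for agents who are likely to win. Few agents win often, and the low values of all the others are well observed (Lemma 5.4). This is why $\gamma$ multiplies $k$ rather than $n$ in the leading term.

## 3 Preliminaries

### 3.1 Environments

An environment is a known cost function $c:2^{[n]}\to[0,\infty]$ with $c(\emptyset)=0$. A set is *feasible* if its cost is finite. The *rank* $k\ge1$ is the largest size of a feasible set.

**Definition 3.1 (Complementarity).** The complementarity $\gamma$ is the smallest number at least $1$ with the following property. For every feasible $A$ and every $i\in A$, some $B\subseteq A\setminus\{i\}$ satisfies
$$|A\setminus B|-\bigl(c(A)-c(B)\bigr)\le\gamma .$$

The choice $B=\emptyset$ gives $\gamma\le k$. We call an environment *downward-closed* if $c$ takes values in $\{0,\infty\}$ and subsets of feasible sets are feasible. In that case $\gamma=1$.

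In a *double auction*, a seller with cost $s$ is represented by the value $1-s$. A set is feasible if it contains equally many buyers and sellers, and its cost is its number of sellers. Removing an agent together with one trading partner shows that $\gamma=1$.

### 3.2 Mechanisms, Feedback and Regret

A *mechanism* maps each profile $v\in[0,1]^n$ measurably to a feasible set $A(v)$ of winners, so that a winner who raises her bid still wins. Each winner pays her *critical price* $\tau_i(v_{-i})$. This is the infimum of her winning bids, or $\infty$ if she has none. These are the deterministic truthful mechanisms with the usual normalization of payments.

Values are drawn from an unknown distribution $D=D_1\times\dots\times D_n$. We set
$$\mathrm{Rev}(M)=\mathbb E\Bigl[\sum_{i\in A(v)}\tau_i-c(A(v))\Bigr],\qquad \mathrm{OPT}=\sup_M\mathrm{Rev}(M)\le k .$$

**Protocol 1.** For $t=1,\dots,T$:

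1. The learner selects a mechanism $M_t$, possibly at random.
2. A fresh profile $v_t\sim D$ is drawn, and $M_t$ is run on it.
3. The learner observes the set of winners, the payment $\tau_{i,t}$ of each winner, and the value $v_{i,t}$ of each loser.

The regret is $R_T=T\cdot\mathrm{OPT}-\mathbb E\sum_t\mathrm{Rev}(M_t)$. Under *full feedback*, step 3 reveals all of $v_t$.

Throughout, $G=\{0,1/T,\dots,1\}$, and $\lfloor v\rfloor_G$ is $v$ rounded down to $G$. We write $S_i(y)=\mathbb P(v_i\ge y)$ and $L=4\ln(2nT)$. Note that $1+\ln T\le L/2$ and $2+\log_2T\le L$.

## 4 Preliminary Results: The Optimistic Auction

Fix nonincreasing functions $\bar S_i:G\to(0,1]$ with $\bar S_i(0)=1$. Let $\bar D_i$ be the distribution on $G$ with survival function $\bar S_i$, and let $e_i=\bar S_i-S_i$.

We also allow the price $\infty$, at which $S_i$, $\bar S_i$ and $e_i$ vanish. Any product containing one of these vanishing factors is read as $0$.

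### 4.1 Prices and Scores

We describe Myerson's ironed virtual values through monopoly prices, as in [BR89]. For $\theta\in\mathbb R$, define
$$W_i(\theta)=\max_{p\in G\cup\{\infty\}}(p-\theta)\bar S_i(p).$$
A maximizer is called *optimal at* $\theta$, and $\pi_i(\theta)$ denotes the smallest one. The *score* of a value $v$ is
$$\psi_i(v)=\sup\{\theta:\pi_i(\theta)\le v\},\qquad \sup\emptyset=-\infty .$$

**Lemma 4.1.** *The following statements hold.*

1. *The function $\pi_i$ is nondecreasing, and $\psi_i\le1$.*
2. *If $v$ has survival function $Q$, then $\mathbb E(\psi_i(v)-\theta)_+=\int_\theta^\infty Q(\pi_i(u))\,du$. For $v\sim\bar D_i$, this equals $W_i(\theta)$.*
3. *If $p$ is optimal at $\theta<0$, then $1-\bar S_i(p)\le 1/(1-\theta)$.*

*Proof.* Let $\theta<\theta'$, $p=\pi_i(\theta)$ and $p'=\pi_i(\theta')$. Adding the two optimality inequalities gives $\bar S_i(p)\ge\bar S_i(p')$. If $p>p'$, these two numbers would be equal and positive, so $p$ would be strictly better than $p'$ at $\theta'$. Hence $p\le p'$. For $\theta>1$ only $\infty$ is optimal, so $\psi_i\le1$.

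For all but finitely many $u$, the events $\{\psi_i(v)>u\}$ and $\{v\ge\pi_i(u)\}$ coincide. This gives the integral formula. The function $W_i$ is piecewise linear with slope $-\bar S_i(\pi_i(\theta))$ and vanishes for $\theta\ge1$, which completes part 2.

Finally, comparison with the price $0$ gives $(p-\theta)\bar S_i(p)\ge-\theta>0$. Thus $p\le1$ and $\bar S_i(p)\ge-\theta/(1-\theta)$. ∎

The *optimistic auction* $\bar M$ serves a set attaining
$$V(v)=\max_{A\text{ feasible}}\Bigl\{\sum_{i\in A}\psi_i(v_i)-c(A)\Bigr\}\in[0,k].$$
Ties are broken by any fixed function of the scores. We write $\Phi=\mathbb E_{v\sim\bar D}V(v)$.

Let $V_{-i}$ be the same maximum over sets that exclude $i$. The *critical score* of agent $i$ is
$$\theta_i(v_{-i})=V_{-i}-\max_{A\ni i}\Bigl\{\sum_{j\in A\setminus\{i\}}\psi_j(v_j)-c(A)\Bigr\}\in\mathbb R\cup\{\infty\}.$$
Then
$$V=V_{-i}+(\psi_i(v_i)-\theta_i)_+ .\tag{1}$$
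At $\theta=\infty$, we let $W_i=0$ and call the price $\infty$ optimal.

**Lemma 4.2.** *We have $\theta_i\ge1-\gamma$. Agent $i$ wins if and only if $v_i\ge\tau_i$, where $\tau_i\in G\cup\{\infty\}$ is optimal at $\theta_i$. Moreover, $\pi_i(u)\le\tau_i$ for every $u<\theta_i$. In particular, $\bar M$ is a mechanism, and $\mathrm{Rev}(\bar M)\ge-k$.*

*Proof.* For a feasible $A\ni i$, take $B$ from Definition 3.1. Scores are at most $1$, so
$$V_{-i}\ge\sum_{j\in B}\psi_j-c(B)\ge\sum_{j\in A\setminus\{i\}}\psi_j-c(A)+1-\gamma .$$
This proves the first claim.

If $\theta_i=\infty$, agent $i$ never wins. Otherwise, her winning bids are either $\{\psi_i\ge\theta_i\}$ or $\{\psi_i>\theta_i\}$, according to the tie rule. These sets are $\{v\ge\pi_i(\theta_i-)\}$ and $\{v\ge\pi_i(\theta_i+)\}$. Both one-sided limits are optimal at $\theta_i$ by continuity, and both are at least $\pi_i(u)$ for $u<\theta_i$.

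Lastly, $V\ge0$ implies that the served set costs at most $k$. ∎

### 4.2 Optimism and the Revenue Identity

For the rest of this section, assume that $\bar S_i\ge S_i$ on $G$ for every $i$. The next statement is a form of Myerson's virtual surplus bound.

**Proposition 4.3.** $\mathrm{OPT}\le\Phi+k/T$.

*Proof.* Write each $v_i$ as a nonincreasing function of an independent uniform variable $U_i$. Let $z_i$ be a nonincreasing step function such that $z_i(U_i)$ has the law of the score under $\bar D_i$. It is finite almost everywhere by Lemma 4.1(3).

Consider any mechanism and condition on $U_{-i}$. Suppose that $i$ has critical price $p$ and wins with probability $q>0$. Up to a null set, she wins when $U_i<q$. Also, $q\le\bar S_i(\lfloor p\rfloor_G)$. Let $\theta$ be the value of $z_i$ just to the left of $q$. By Lemma 4.1(2),
$$\int_0^qz_i(u)\,du=\theta q+W_i(\theta)\ge\theta q+(\lfloor p\rfloor_G-\theta)q\ge(p-1/T)q .$$
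The revenue of the mechanism is therefore at most $\mathbb E[\sum_{i\in A}z_i(U_i)-c(A)]+k/T\le\Phi+k/T$. ∎

From now on, $\theta_i$ and $\tau_i$ refer to $\bar M$ on a profile $v\sim D$. For $s\in[0,1]$, let $v^s$ be an independent profile drawn from $\prod_i((1-s)D_i+s\bar D_i)$, with critical scores $\theta_i^s$. Define
$$\Delta_i(\theta)=\int_\theta^\infty e_i(\pi_i(u))\,du\ge0 .$$

**Proposition 4.4.** *The function $s\mapsto\mathbb EV(v^s)$ is nondecreasing, and*
$$\Phi-\mathrm{Rev}(\bar M)=\sum_i\mathbb E\bigl[(\tau_i-\theta_i)e_i(\tau_i)\bigr]+\int_0^1\sum_i\mathbb E\bigl[\Delta_i(\theta_i^s)-\Delta_i(\theta_i)\bigr]ds.\tag{2}$$

*Proof.* The expectation of $V$ is multilinear in the marginals. By (1) and Lemma 4.1(2),
$$\frac{d}{ds}\mathbb EV(v^s)=\sum_i\mathbb E\Delta_i(\theta_i^s)\ge0 .$$
The integral of this derivative over $[0,1]$ is $\Phi-\mathbb EV(v)$.

The realized revenue of $\bar M$ is $V(v)+\sum_{i\in A}(\tau_i-\psi_i(v_i))$. Given $v_{-i}$, the contribution of agent $i$ to the sum has expectation
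$$(\tau_i-\theta_i)S_i(\tau_i)-\mathbb E_{v_i}(\psi_i(v_i)-\theta_i)_+ .$$
By Lemma 4.2, the first term is $W_i(\theta_i)-(\tau_i-\theta_i)e_i(\tau_i)$. By Lemma 4.1(2), the subtracted term is $W_i(\theta_i)-\Delta_i(\theta_i)$. Hence
$$\mathrm{Rev}(\bar M)=\mathbb EV(v)+\sum_i\mathbb E\bigl[\Delta_i(\theta_i)-(\tau_i-\theta_i)e_i(\tau_i)\bigr],$$
and (2) follows. ∎

### 4.3 Bounding the Loss in One Round

We measure the error at $y\in G$ by
$$d_i(y)=\frac{e_i(y)^2}{\bar S_i(y)(1-S_i(y))},$$
with $d_i(y)=0$ when $e_i(y)=0$. Since $e_i\le1-S_i$, we have
$$d_i\le e_i/\bar S_i\le1-S_i\le1.\tag{3}$$
The relevant errors are the following functions of $v_{-i}$:
$$\kappa_i=\max\{d_i(y):y\le\tau_i\},\qquad\lambda_i=\max\{d_i(y):y\le\tau_i,\ \bar S_i(y)\ge1/2\}.$$
For $H\subseteq[n]$, let $K_H=\sum_{i\in H}\mathbb E\kappa_i$, and let $K=K_{[n]}$.

**Theorem 4.5.** *Suppose that $\lambda_i\le\lambda$ surely for every $i\notin H$. Then*
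$$\Phi-\mathrm{Rev}(\bar M)\le4\sqrt{kK}+16\sqrt{\gamma kK_H}+16k\sqrt{\gamma\lambda}+6\gamma K.\tag{4}$$
*In a downward-closed environment, we also have*
$$\Phi-\mathrm{Rev}(\bar M)\le4\sqrt{\mathrm{OPT}\cdot K}+8K.\tag{5}$$

*Proof.* **The error at one price.** Let $p\in G$ be optimal at $u$, with $p\le\tau_i$ and $S_i(p)\le w$. Write $e,d,S,\bar S$ for the values of the corresponding functions at $p$. We use the fact that $e^2\le a+be$ implies $e\le\sqrt a+b$ for $a,b\ge0$.

From $e^2\le d(S+e)$, we obtain
$$e\le\sqrt{\kappa_iw}+\kappa_i.\tag{6}$$

Suppose now that $u<-1$. Lemma 4.1(3) gives $1-\bar S\le1/(1-u)<1/2$, so $d\le\lambda_i$. From $e^2\le d(1-\bar S+e)$, we get $e\le\sqrt{d(1-\bar S)}+d$.

Moreover, $e\le\sqrt{d\bar S}\le(d+\bar S)/2$ implies $\bar S\le2S+d$, and so $1\le4w+2d$. Multiplying the term $\sqrt{d(1-\bar S)}\le1$ by this factor yields
$$e\le4w\sqrt{\frac{\lambda_i}{1-u}}+3\kappa_i\qquad(u<-1).\tag{7}$$

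**The two terms of (2).** Set
$$\Psi_i(w)=2\sqrt{\kappa_iw}+8w\sqrt{\gamma\lambda_i}+3\gamma\kappa_i .$$
Let $w_i=S_i(\tau_i)$. If $\tau_i$ is finite, then $\tau_i-\theta_i\le1-\theta_i\le\gamma$. Apply (6) when $\theta_i\ge-1$ and (7) otherwise, with $p=\tau_i$ and $u=\theta_i$. This gives
$$(\tau_i-\theta_i)e_i(\tau_i)\le\Psi_i(w_i),$$
which also holds when $\tau_i=\infty$.

Next, let $w_i^s$ be the probability that $i$ wins on the profile $v^s$, given $v^s_{-i}$. We have
$$\Delta_i(\theta_i^s)-\Delta_i(\theta_i)\le\int_{1-\gamma}^{1}\mathbf 1\{\theta_i^s<u<\theta_i\}\,e_i(\pi_i(u))\,du.\tag{8}$$
For $u<\theta_i$, Lemma 4.2 gives $\pi_i(u)\le\tau_i$. For $u>\theta_i^s$, every bid of at least $\pi_i(u)$ wins against $v^s_{-i}$. Since $\bar S_i\ge S_i$, it follows that $S_i(\pi_i(u))\le w_i^s$. Use (6) for $u\ge-1$ and (7) for $u<-1$. As $\int_{1-\gamma}^1(1-u)^{-1/2}du=2\sqrt\gamma$, the right side of (8) is at most $\Psi_i(w_i^s)$.

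**Summing over agents.** There are at most $k$ winners, so $\sum_i\mathbb Ew_i\le k$. For $i\in H$, we use $w_i\sqrt{\lambda_i}\le\sqrt{w_i\kappa_i}$. The Cauchy–Schwarz inequality then gives
$$\sum_i\mathbb E\Psi_i(w_i)\le2\sqrt{kK}+8\sqrt{\gamma kK_H}+8k\sqrt{\gamma\lambda}+3\gamma K .$$
The same bound holds with $w_i^s$ in place of $w_i$. This proves (4).

**The downward-closed case.** Here all critical scores are nonnegative. By (6),
$$(\tau_i-\theta_i)e_i(\tau_i)\le\sqrt{\kappa_i\tau_iS_i(\tau_i)}+\kappa_i,\qquad\text{and}\qquad\sum_i\mathbb E[\tau_iS_i(\tau_i)]=\mathrm{Rev}(\bar M).$$
Apply (6) inside (8) with $w=S_i(\pi_i(u))$. By Cauchy–Schwarz and Lemma 4.1(2), the integral is at most
$$\sqrt{\kappa_i\,\mathbb E\bigl[(\psi_i(v_i^s)-\theta_i^s)_+\mid v_{-i}^s\bigr]}+\kappa_i .$$
Only winners contribute to $\sum_i(\psi_i(v_i^s)-\theta_i^s)_+$, so this sum is at most $V(v^s)$, whose mean is at most $\Phi$.

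Let $g=\Phi-\mathrm{Rev}(\bar M)$, and assume $g>0$. Then $\mathrm{Rev}(\bar M)\le\Phi\le\mathrm{OPT}+g$, and therefore
$$g\le2\sqrt{(\mathrm{OPT}+g)K}+2K\le2\sqrt{\mathrm{OPT}\cdot K}+g/2+4K .$$
Rearranging proves (5). ∎

## 5 Loser Feedback

We first construct the estimates and bound their errors. We then present the algorithm, its guarantees and the lower bound.

### 5.1 Estimating the Survival Functions and the Good Event

We fix an agent and omit her index. For $x\in G$, let
$$\mu(x)=\mathbb P(\lfloor v\rfloor_G=x),\qquad F(x)=\sum_{x'\le x}\mu(x'),\qquad h_x=\mu(x)/S(x),$$
with $h_x=1$ if $S(x)=0$. Then $S(y)=\prod_{x<y}(1-h_x)$ for $y\in G$.

All critical prices used by our algorithm lie in $G\cup\{\infty\}$. We say that round $t$ *tests* level $x$ if $v_t\ge x$ and $\tau_t>x$. The *outcome* of the test is $\mathbf 1\{\lfloor v_t\rfloor_G=x\}$.

Tests and their outcomes are observable. A loser is tested at all levels $x\le v_t$, and her value is known. A winner is tested at all levels below her payment, always with outcome $0$.

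Let $N_t(x)$ be the number of tests of $x$ before round $t$, and let $\xi_{x,r}$ be the outcome of the $r$-th test of $x$. The count $N_t(x)$ is nonincreasing in $x$. Thus the sets
$$\{x:N_t(x)=0\}\qquad\text{and}\qquad\{x:m\le N_t(x)<2m\},\quad m=1,2,4,\dots$$
partition $G$ into at most $L$ nonempty intervals, which we call *blocks*.

Fix $y\in G$. For a block $I$ with parameter $m$, define
$$\rho_I=\prod_{x\in I,\,x<y}(1-h_x),\qquad\hat\rho_I=\frac1m\sum_{r=1}^m\ \prod_{x\in I,\,x<y}(1-\xi_{x,r}).$$
With $\alpha(q)=\arcsin\sqrt q$, our estimate is
$$\bar S_t(y)=\prod_I\bar\rho_I,\qquad\bar\rho_I=\sin^2\Bigl(\min\Bigl\{\frac\pi2,\ \alpha(\hat\rho_I)+\sqrt{L/m}\Bigr\}\Bigr).\tag{9}$$
For the untested block, $\rho_I$ is defined in the same way and $\bar\rho_I=1$. The function $\bar S_t$ is always positive and nonincreasing, with $\bar S_t(0)=1$.

Let $y^\circ$ be the largest grid point with $S(y^\circ)\ge1/4$. The *good event* $\mathcal E_t$ is determined by the first $t-1$ rounds. It requires the following for every agent:

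- **(E1)** $|\alpha(\hat\rho_I)-\alpha(\rho_I)|\le\sqrt{L/m}$ for all $y$ and all tested blocks $I$.
- **(E2)** At least $(t-1)/4-\sqrt{(t-1)L/2}$ of her first $t-1$ values are at least $y^\circ$.

**Proposition 5.1.** $\mathbb P(\mathcal E_t)\ge1-1/T$.

*Proof.* Fix an agent. Prepare an array of independent variables $\xi_{x,r}\sim\mathrm{Bern}(h_x)$, and generate each round as follows. First draw the other agents' values, which determine $\tau_t$. Then visit the levels in increasing order, tossing a $\mathrm{Bern}(h_x)$ coin at each. The first level showing $1$ is her rounded value. For $x<\tau_t$, the coin is the next unused entry of the array at level $x$. Otherwise, it comes from an independent source. Finally, draw her exact value given its rounding.

Every coin is fresh when used, so the process has the correct law. The test outcomes are the entries of the array.

For a fixed interval of levels and a fixed $m$, the products defining $\hat\rho$ are i.i.d. Bernoulli variables with mean $\rho$. Jensen's inequality gives
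$$\mathrm{KL}(q\|\rho)\ge-2\ln\Bigl(\sqrt{q\rho}+\sqrt{(1-q)(1-\rho)}\Bigr)=-2\ln\cos(\alpha(q)-\alpha(\rho))\ge(\alpha(q)-\alpha(\rho))^2 .$$
By the Chernoff bound, the inequality in (E1) fails for this interval and this $m$ with probability at most $2e^{-L}$. By Hoeffding's inequality, (E2) fails with probability at most $e^{-L}$. A union bound over agents, intervals and $m$ gives $n(2T(T+1)^2+1)e^{-L}\le1/T$. ∎

We write $d_t,\kappa_t,\lambda_t$ for the quantities of Section 4.3 in round $t$. Let $F^+=\max\{F,1/T\}$ and $S^+=\max\{S,1/T\}$. Comparison with $\int_0^1du/\max\{u,1/T\}=1+\ln T$ shows that
$$\sum_x\frac{\mu(x)}{F^+(x)}\le\frac L2,\qquad\sum_x\frac{\mu(x)}{S^+(x)}\le\frac L2.\tag{10}$$

**Lemma 5.2.** *On $\mathcal E_t$, every $y\in G$ satisfies $\bar S_t(y)\ge S(y)$ and*
$$d_t(y)\le\frac1T+32L^2\sum_{x<y}\frac{\mu(x)}{F^+(x)\,(N_t(x)+1)} .$$

*Proof.* Number the blocks $I_1,I_2,\dots$ from left to right. For a tested block, (E1) gives $0\le\alpha(\bar\rho_j)-\alpha(\rho_j)\le2\sqrt{L/m}$. In particular, $\bar S_t(y)\ge S(y)$.

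Since $\bar\rho_j-\rho_j=\int_{\alpha(\rho_j)}^{\alpha(\bar\rho_j)}2\sin u\cos u\,du$, we have
$$(\bar\rho_j-\rho_j)^2\le\delta_j\,\bar\rho_j(1-\rho_j),\qquad\delta_j=16L/m .$$
For the untested block, this holds with $\delta_j=1$. In both cases, $\delta_j\le32L/(N_t(x)+1)$ for all $x\in I_j$.

Let $a_j=\prod_{l<j}\rho_l$ and $b_j=\prod_{l>j}\bar\rho_l$. Then
$$\bar S_t(y)-S(y)=\sum_ja_j(\bar\rho_j-\rho_j)b_j .$$
Observe that $b_j\le1$, that $a_j\bar\rho_jb_j\le\bar S_t(y)$, and that $a_j(1-\rho_j)=\mu(I_j\cap[0,y))$. The square of the $j$-th summand is therefore at most $\bar S_t(y)\,\delta_j\,\mu(I_j\cap[0,y))$. By Cauchy–Schwarz over at most $L$ blocks,
$$(\bar S_t(y)-S(y))^2\le32L^2\,\bar S_t(y)\sum_{x<y}\frac{\mu(x)}{N_t(x)+1}.$$
If $1-S(y)\ge1/T$, then $1-S(y)\ge F^+(x)$ for all $x<y$, and the claim follows by division. Otherwise, it follows from (3). ∎

The next lemma places no restriction on the order in which critical prices occur.

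**Lemma 5.3.** *Let $\chi_1\le\dots\le\chi_T$ be indicators, with $\chi_t$ determined before round $t$. Then*
$$\mathbb E\sum_t\chi_t\mathbf 1_{\mathcal E_t}\kappa_t\le17L^4\,\mathbb E\chi_T .$$

*Proof.* Given the past and the other agents' current values, $\tau_t$ is fixed and $v_t\ge x$ has probability $S(x)$. Each test increases $N_t(x)$ by one. Hence
$$S(x)\,\mathbb E\sum_t\frac{\chi_t\mathbf 1\{\tau_t>x\}}{N_t(x)+1}=\mathbb E\sum_t\frac{\chi_t\mathbf 1\{t\text{ tests }x\}}{N_t(x)+1}\le\frac L2\,\mathbb E\chi_T .$$
The expectation on the left is also at most $T\,\mathbb E\chi_T$. It is thus at most $L\,\mathbb E\chi_T/(2S^+(x))$. Lemma 5.2 now bounds the desired quantity by
$$\Bigl(1+16L^3\sum_x\frac{\mu(x)}{F^+(x)S^+(x)}\Bigr)\mathbb E\chi_T .$$
Since $F^++S^+\ge1$, we have $1/(F^+S^+)\le1/F^++1/S^+$. By (10), the last sum is at most $L$. ∎

Let $H_t$ be the set of agents who, for some $1\le r<t$, won more than $r/8$ of the first $r$ rounds.

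**Lemma 5.4.** *We have $|H_T|\le16kL$. On $\mathcal E_t$, every agent outside $H_t$ satisfies $\lambda_t\le2056L^3/t$.*

*Proof.* An agent who qualifies at some $r\in[2^j,2^{j+1})$ has more than $2^j/8$ wins by round $\min\{2^{j+1},T\}$. There are at most $k2^{j+1}$ wins by then, so at most $16k$ agents qualify in this range. There are at most $L$ ranges.

Consider an agent outside $H_t$. If $t-1<128L$, the claim follows from $\lambda_t\le1$. Otherwise, by (E2), her value was at least $y^\circ$ in at least $3(t-1)/16$ rounds. She lost at least $(t-1)/16$ of these rounds, and each such loss tested every $x\le y^\circ$. Thus $N_t(x)+1\ge t/16$ for $x\le y^\circ$. Lemma 5.2 and (10) give
$$d_t(y)\le257L^3/t\qquad\text{for all grid points }y\le y^\circ+1/T.$$

If every $y$ with $\bar S_t(y)\ge1/2$ is at most $y^\circ$, we are done. Otherwise, $y'=y^\circ+1/T$ is a grid point with $\bar S_t(y')\ge1/2$ and $S(y')<1/4$. Then $d_t(y')\ge1/8$, and so $\lambda_t\le1\le8\cdot257L^3/t$. ∎

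### 5.2 Our Algorithm

**Algorithm 1 (Optimistic Myerson).** For $t=1,\dots,T$:

1. For every agent $i$, compute $\bar S_{i,t}$ by (9), together with the associated scores.
2. Run the optimistic auction of Section 4.1.
3. Record the tests of each agent and their outcomes.

Outside matroid environments, a payment may carry information about another winner's value. The algorithm makes no use of this, since each estimate depends only on the tests of its own agent.

**Computational complexity.** Each agent has at most $T$ tests with outcome $1$, which we store as pairs $(x,r)$. One scan of each block, marking the indices $r\le m$ that it encounters, computes (9) for all $y$. The scores come from the upper envelope of $T+2$ lines with sorted slopes. A round thus takes $O(nT)$ operations, plus $O(1+k\log T)$ maximizations of $\sum_{i\in A}\psi_i-c(A)$ to find the winners and, by binary search, their payments. The algorithm runs in polynomial time whenever this maximization does.

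For matroids, including a single item, the winners' values never need to be elicited. We use the standard clock implementation of the greedy rule (see [BVSV11, MS20]).

All agents start active, with clocks $p_i=0$. An active agent is *contested* if $\psi_i(p_i)\le0$ or if she belongs to a circuit of active agents. While contested agents exist, we choose the one with the lexicographically smallest key $(\psi_i(p_i),i)$ and raise her clock by $1/T$. She leaves if the clock exceeds her value. At the end, the survivors win and pay their clocks.

**Proposition 5.5.** *For a matroid with zero costs, this process implements the optimistic auction, with ties broken greedily by keys among agents with positive scores. It reveals the rounded values of the losers, and it depends on a winner's value only through the fact that she accepts her payment.*

*Proof.* Whenever a clock is raised from $p$, the bid $p$ would lose under the greedy rule. Indeed, it either has a nonpositive score or has the smallest key in a circuit. Hence all greedy winners survive. The survivors are independent and have positive scores, so by maximality of the greedy set they are exactly the winners.

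The run is unchanged if a survivor's value is replaced by any bid at least her final clock. That clock is therefore her critical price. A loser's last accepted clock is her rounded value. ∎

### 5.3 Theoretical Guarantees of Algorithm 1

**Theorem 5.6.** *For every environment and every product distribution on $[0,1]^n$, Algorithm 1 satisfies*
$$R_T=O\Bigl(L^2\sqrt{nkT}+L^{5/2}k\sqrt{\gamma T}+\gamma nL^4\Bigr).$$
*In a downward-closed environment, it also satisfies*
$$R_T=O\bigl(L^2\sqrt{nT\cdot\mathrm{OPT}}+nL^4\bigr).$$
*The hidden constants are absolute.*

*Proof.* A round contributes at most $2k$ to the regret, by Lemma 4.2. Propositions 4.3 and 5.1 give
$$R_T\le3k+\mathbb E\sum_t\mathbf 1_{\mathcal E_t}\bigl(\Phi_t-\mathrm{Rev}(M_t)\bigr).$$
On $\mathcal E_t$, apply Theorem 4.5 conditionally on the past, with $H=H_t$ and $\lambda=2056L^3/t$. Denote the resulting $K$ and $K_H$ by $K_t$ and $K'_t$, and set both to zero outside $\mathcal E_t$.

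Apply Lemma 5.3 to each agent $i$, first with $\chi_t=1$ and then with $\chi_t=\mathbf 1\{i\in H_t\}$. Together with Lemma 5.4, this yields
$$\mathbb E\sum_tK_t\le17nL^4,\qquad\mathbb E\sum_tK'_t\le17L^4\,\mathbb E|H_T|\le272kL^5 .$$
Sum (4) over $t$, using Cauchy–Schwarz and $\sum_tt^{-1/2}\le2\sqrt T$. We obtain
$$R_T\le3k+4\sqrt{17nkTL^4}+16k\sqrt{272\gamma TL^5}+32k\sqrt{2056\gamma TL^3}+102\gamma nL^4 .$$
Summing (5) instead gives $R_T\le3k+4\sqrt{17nTL^4\,\mathrm{OPT}}+136nL^4$. ∎

When $\gamma=1$, the regret is $\widetilde O(\sqrt{nkT})$ for every horizon. If $T\ge n/k$, the additive term is dominated. If $T<n/k$, the trivial bound $2kT$ suffices.

### 5.4 Lower Bound

The proof uses Assouad's method. The first of its two constructions follows the approach of [GHZ19], and the second uses all-or-nothing constraints, in the spirit of [CHMY23].

**Theorem 5.7.** *Let $1\le\gamma\le k\le n\le T$ be integers. There is an environment with $n$ agents, rank at most $k$ and complementarity at most $\gamma$ in which every learner, even under full feedback, has*
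$$R_T=\Omega\bigl(\sqrt{k(n+\gamma k)T}\bigr)$$
*for some product distribution.*

*Proof.* For a distribution supported on $0=x_1<\dots<x_l$, define virtual values by
$$\varphi(x_j)\,\mathbb P(v=x_j)=x_jS(x_j)-x_{j+1}S(x_{j+1}),$$
where the last term is $0$ for $j=l$. Fix the other agents' values. If $x_j$ is an agent's lowest winning support point, her expected payment is at most $x_jS(x_j)=\mathbb E[\varphi(v)\mathbf 1\{\text{she wins}\}]$. Equality holds if bids are rounded down to the support.

In both constructions below, the rule that maximizes total virtual value is monotone. The regret of a round is therefore at least the expected shortfall in total virtual value.

Both constructions divide the agents into groups with separate constraints and zero costs, so the shortfall is a sum of nonnegative group shortfalls. Leftover agents cannot be served. Each agent $i$ has an independent uniform sign $\sigma_i$ and a *critical profile* of values in her group. Distinct agents of a group have distinct critical profiles, and $\sigma_i$ determines whether $i$ should be served at hers.

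We choose parameters so that $T$ samples of $v_i$ under the two signs have KL divergence at most $1/2$. The decision at the critical profile depends on $\sigma_i$ only through past samples of $v_i$. By Pinsker's inequality, it is wrong with probability at least $1/4$ in every round, for any fixed $\sigma_{-i}$.

**Competition.** Take $k$ groups of $m=\lfloor n/k\rfloor$ agents, with at most one winner per group. Let $q=1/(4m)$ and $\varepsilon=\frac12\sqrt{m/T}\le\frac12$. Agent $i$ has value $1$ with probability $q(1+\sigma_i\varepsilon)$, value $1/2$ with probability $q(1-\sigma_i\varepsilon)$, and value $0$ otherwise. Then
$$\varphi_i(1)=1,\qquad\varphi_i(1/2)=\frac{-\sigma_i\varepsilon}{1-\sigma_i\varepsilon},\qquad\varphi_i(0)<0 .$$
The positive part of $\varphi_i$ is nondecreasing, so the maximizing rule is monotone. The divergence of one sample is $2q\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le8q\varepsilon^2=1/(2T)$.

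In the critical profile of $i$, her value is $1/2$ and the rest of her group has value $0$. Its probability, multiplied by the shortfall of a wrong decision, is at least $\varepsilon q(1-2q)^{m-1}\ge\varepsilon q/2$. The regret averaged over the signs is thus at least
$$Tkm\cdot\frac{\varepsilon q}{8}=\frac{k\sqrt{mT}}{64}=\Omega(\sqrt{nkT}).$$

**Complementarity.** Suppose that $\gamma\ge2$. Take $\lfloor k/\gamma\rfloor$ groups of $\gamma$ agents, where each group is served entirely or not at all. Let $\varepsilon=\sqrt{\gamma/(32T)}\le1/2$. Agent $i$ has value $0$ with probability $q_i=(1+\sigma_i\varepsilon)/\gamma$, and value $1$ otherwise. Then $\varphi_i(1)=1$ and $\varphi_i(0)=1-1/q_i$. Bounding KL by $\chi^2$, the divergence of one sample is at most $16\varepsilon^2/\gamma=1/(2T)$.

In the critical profile of $i$, she is the only member of her group with value $0$. The group then has total virtual value $\gamma-1/q_i=\sigma_i\varepsilon/q_i$. The probability of this profile, multiplied by the shortfall of a wrong decision, is at least
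$$\varepsilon\Bigl(1-\frac3{2\gamma}\Bigr)^{\gamma-1}\ge\varepsilon\exp(-3),$$
where we used $\ln(1-x)\ge-x/(1-x)$. The groups contain at least $k/2$ agents in total. The average regret is therefore $\Omega(Tk\varepsilon)=\Omega(k\sqrt{\gamma T})$.

The theorem follows by using the first construction when $n\ge\gamma k$, and the second otherwise. ∎

## 6 Final Discussion

For independent values and large horizons, the minimax regret of learning the optimal auction is $\widetilde\Theta(\sqrt{k(n+\gamma k)T})$, whether or not the winners' values are observed. The losers' values cannot be hidden as well. With one agent, the problem would become posted pricing, whose worst-case regret is of order $T^{2/3}$ [KL03].

### 6.1 Open Problems

- Is there a logarithmic gap between loser feedback and full feedback, or do their rates agree up to constants?
- Our analysis uses exact maximization of scores. What can be guaranteed when only an approximation algorithm is available?
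- For correlated values, what is the minimax regret against the best auction with personalized reserves?
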